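# In-context Gradient Descent with Nearly Optimal Numbers of Heads and Hidden Units

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer can train a neural network inside its forward pass. For a network of depth $n$ and width $K$, Wang, Jiang & Li (2024) obtain one gradient step of accuracy $\epsilon$ from $O(n^2)$ layers, each with $O(nK^2\epsilon^{-2})$ attention heads and hidden units. We make the dependence on $\epsilon$ logarithmic. In the same architecture, with the usual activation functions and under Lipschitz assumptions alone, $O(n\log\Lambda)$ layers with $O(K)$ heads and hidden units suffice. Here $\Lambda$ is $1/\epsilon$ times a conditioning factor, which is polynomial in $n$ and $K$ for non-expanding networks. For these networks, at inverse-polynomial accuracy, the total is $O(nK\log(1/\epsilon))$. We prove that this is optimal for ReLU transformers up to a factor logarithmic in the depth. With any activation, $\Omega(nK)$ heads or $\Omega(nK^2)$ hidden units are necessary. Our embedding dimension is nearly linear in $1/\epsilon$, and we show that ReLU transformers with so few units cannot avoid this.

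## 1. Introduction

A language model that is shown a few labelled examples can often label a new one, although none of its weights change. One explanation of this in-context learning (ICL) is that the forward pass runs gradient descent (GD) on an implicit model (Akyürek et al., 2023; von Oswald et al., 2023; Bai et al., 2023). Wang et al. (2024, Theorem 2) take the implicit model to be a network of depth $n$ and width $K$. They bound the layers, heads and hidden dimension of a transformer that performs one step of in-context gradient descent (ICGD).

This paper asks how many heads and hidden units the step really takes. The bounds of Wang et al. add up to $O(n^3K^2\epsilon^{-2})$. For non-expanding networks, we find that the answer is close to $nK\log(1/\epsilon)$: one unit for each neuron and each bit of accuracy.

In Section 3, we give two constructions. The first stores the activation and the loss as tables in the value matrices, and lets attention read the tables one digit at a time. The second works under a Barron assumption and keeps the embedding dimension small. In the following comparison, $\gamma>0$ is any fixed constant and $\Lambda$ is defined in (1).

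| | Layers | Heads per layer | Hidden dimension |
|---|---|---|---|
| Wang et al. (2024) | $O(n^2)$ | $O(nK^2\epsilon^{-2})$ | $O(nK^2\epsilon^{-2})$ |
| Corollary 3.6 | $O(n^2)$ | $O(K^{1+\gamma}\epsilon^{-\gamma/n})$ | $O(K^{1+\gamma}\epsilon^{-\gamma/n})$ |
| Theorem 1, any $k$ | $O(nk)$ | $O(K\Lambda^{1/k})$ | $O(K\Lambda^{1/k})$ |
| Theorem 1, $k=\lceil\log_2\Lambda\rceil$ | $O(n\log\Lambda)$ | $O(K)$ | $O(K)$ |
| Theorem 2 | $O(n)$ | $O(K)$ | $\tilde O(K\Lambda^{2/3}+\Lambda)$ |

In Section 4, we prove lower bounds. They allow arbitrary real weights and exact arithmetic.

Our contributions are the following:

- We reduce the total number of heads and hidden units from polynomial to logarithmic in $1/\epsilon$, and the number per layer to $O(K)$.
- We prove that $\Omega(nK)$ heads or $\Omega(nK^2)$ hidden units are needed, whatever the activation, depth and embedding dimension.
- For ReLU transformers with $T$ layers, we prove the lower bound $\Omega(nK\log(1/\epsilon)/\log 2T)$. It nearly matches the construction in $n$, $K$ and $\epsilon$ simultaneously.
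- We show that the power of $1/\epsilon$ remaining in each construction is optimal for ReLU transformers.

### 1.1. Related Work

**In-context learning** Bai et al. (2023) implement GD on two-layer networks with $\tilde O(\epsilon^{-2})$ ReLU heads. Wang et al. (2024) treat deep networks and general activations. The closest later work is Wu et al. (2024), who reach $2n+4$ layers per step. They add element-wise multiplication layers to the architecture, and their sum-of-ReLU approximations cost a power of $1/\epsilon$. They also obtain a softmax version through universal approximation. Giannou et al. (2023) and Panigrahi et al. (2023) simulate backpropagation with other architectures and prompt formats. Logarithmic size is known when the operations to be simulated are polynomial, as in the local polynomial regression of Ching et al. (2026). Theorem 1 allows arbitrary activations and losses with Lipschitz derivatives.

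**Neural networks and approximation theorems** We use digit extraction (Bartlett et al., 1998), medians of shifted approximations (Lu et al., 2021), and erasure by reversing a computation (Bennett, 1973). Zhang et al. (2024) show that the usual activations emulate ReLU at constant cost, and Lemma A.1(a) is a variant of their result. The scalar rate behind Theorem 2 is known for deep ReLU networks, together with a lower bound (Ma & Yang, 2026). We need a version with few stored coordinates, which we derive from the integral representation of Siegel & Xu (2020).

**Lower bounds** Communication arguments restrict the precision and the embedding dimension (Sanford et al., 2023; Chen et al., 2024). Kozachinskiy (2024) allows infinite precision for one layer of small embedding dimension. Theorem 3 has none of these restrictions. Its first part uses a small ball estimate for rank-one matrices, a subject studied by Anari et al. (2018) and Hu & Paouris (2024). Its second part adapts the method of Ben-Or (1983). Theorem 4 uses the sign-counting method of Bartlett et al. (1998), which Yarotsky (2017) also relies on for approximation lower bounds.

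## 2. Preliminaries

### 2.1. Transformers

We use the architecture of Wang et al. (2024). The input consists of tokens $\mathbf h_1,\dots,\mathbf h_{N+1}\in\mathbb R^D$, and $D$ is the *embedding dimension*.

**Definition 2.1.** (Transformer layer) A layer is an attention sublayer followed by an MLP sublayer:

$$\mathbf h_i\mapsto\mathbf h_i+\frac1{N+1}\sum_{m=1}^M\sum_{j=1}^{N+1}\sigma(\langle\mathbf Q_m\mathbf h_i,\mathbf K_m\mathbf h_j\rangle)\mathbf V_m\mathbf h_j,\qquad \mathbf h_i\mapsto\mathbf h_i+\mathbf W_2\sigma(\mathbf W_1\mathbf h_i).$$

Here $\mathbf Q_m,\mathbf K_m,\mathbf V_m\in\mathbb R^{D\times D}$ and $\mathbf W_1,\mathbf W_2^\top\in\mathbb R^{D'\times D}$. The layer has $M$ *heads* and *hidden dimension* $D'$. Either may be zero.

For a transformer with $T$ layers, $M$ and $D'$ denote the maxima over layers, and $M_{\rm tot}$ and $D'_{\rm tot}$ denote the sums. Its number of *units* is $U=M_{\rm tot}+D'_{\rm tot}$.

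Let $\Sigma(\sigma)$ be the set of finite sums $\sum_i c_i\sigma(a_it+b_i)$.

**Definition 2.2.** (Activations) A continuous $\sigma$ is *admissible* if $\Sigma(\sigma)$ contains a nonzero Lipschitz function $\nu$ with $|\nu(t)|\le C(1+|t|)^{-p_0}$ for some $p_0>1$. It is *saturating* if, in addition, $\Sigma(\sigma)$ contains a function $\varsigma$ with limit $1$ at $-\infty$ and limit $0$ at $+\infty$.

The general decay condition of Siegel & Xu (2020) and Wang et al. (2024), of any order $m\ge1$, implies admissibility. Order $m=0$ also allows rougher activations, such as the step function, which our upper bounds do not cover. Finite differences show that ReLU, the logistic sigmoid, tanh, arctan, softplus and GELU are all saturating.

### 2.2. Neural Networks

**Definition 2.3.** ($n$-layer network) Let $n\ge2$ and $\mathbf w=(\mathbf W^{(1)},\dots,\mathbf W^{(n)})$, with $\mathbf W^{(l)}\in\mathbb R^{K_l\times K_{l-1}}$ and $K_n=1$. Put

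$$\mathbf a^{(0)}=\mathbf x,\qquad\mathbf z^{(l)}=\mathbf W^{(l)}\mathbf a^{(l-1)},\qquad\mathbf a^{(l)}=r(\mathbf z^{(l)}).$$

The output is $\mathrm{pred}(\mathbf w,\mathbf x)=z^{(n)}$, and the width is $K=\max_{0\le l\le n}K_l$.

The empirical loss is $L_N(\mathbf w)=\frac1N\sum_{i=1}^N\ell(\mathrm{pred}(\mathbf w,\mathbf x_i),y_i)$, for $\mathbf w$ in a compact set $\mathcal W$.

### 2.3. In-context Learning

The prompt has tokens $\mathbf h_i=[\mathbf x_i;y_i;\mathbf w;\mathbf 0;1;t_i]$, where $t_i=1\{i\le N\}$ and $y_{N+1}=0$.

**Definition 2.4.** ($\epsilon$-step) Fix $N\ge1$, $\eta>0$ and $\epsilon\in(0,1)$. A transformer *implements an $\epsilon$-step* if, for all permitted data and all $\mathbf w\in\mathcal W$, it maps every $\mathbf h_i$ to $[\mathbf x_i;y_i;\mathbf w^+;\mathbf 0;1;t_i]$, where

$$\mathbf w^+=\mathbf w-\eta\hat{\mathbf G},\qquad\|\hat{\mathbf G}-\nabla L_N(\mathbf w)\|_2\le\epsilon .$$

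Wang et al. also assume that some MLP sublayer projects onto $\mathcal W$. Our last MLP sublayer is empty, so inserting theirs gives the projected step, and copies can then be stacked for multi-step GD. Our counts omit this one sublayer. Its size does not depend on $\epsilon$; for ReLU and a box it has $2\dim\mathbf w$ hidden units.

## 3. Gradient Descent on Multi-layer Neural Networks

**Assumption 3.1.** For some $B\ge1$, the functions $r$, $r'$ and $\partial_1\ell$ are $B$-Lipschitz, and $|r(0)|,|\partial_1\ell(0,0)|\le B$. The permitted data are those with $\|\mathbf x_i\|_\infty,|y_i|\le B$. On $\mathcal W$, every $\mathbf W^{(l)}$ has operator norm at most $\rho$.

For $f(x)=\int\hat f(\omega)e^{i\omega\cdot x}d\omega$, the Barron norm is $\|f\|_{\mathcal B}=\int(1+|\omega|)|\hat f(\omega)|d\omega$. The next assumption is the form in which Wang et al. use their Barron hypothesis. Theorem 1 does not need it.

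**Assumption 3.2.** The functions $r$, $r'$ and $\partial_1\ell$ have Barron norm at most $B$.

Constants in $O(\cdot)$ depend only on $\sigma$, $B$ and, where it appears, $\gamma$. We track the amplification of errors by the network through

$$\kappa=\max\{1,\rho\sup|r'|\},\qquad\Gamma=nK(1+\rho)\kappa^n,\qquad\Lambda=\Gamma^{10}/\epsilon.\tag{1}$$

Call the network *non-expanding* if $\rho=O(1)$ and $\kappa=1+O(1/n)$. Then $\log\Lambda=O(\log(nK/\epsilon))$. In general $\Gamma$ can be exponential in $n$. A factor of this kind also arises in the proof of Wang et al., although their stated bound does not display it.

We first reduce the problem to evaluating functions of at most two variables.

**Definition 3.3.** (Module) A *module* for $f$ on a box, with error $\delta$, is a stack of layers with the following effect. Suppose each token holds a point of the box in its input coordinates and zeros in its scratch coordinates. The module adds to one output coordinate a number within $\delta$ of $f$ at that point, and returns all other coordinates unchanged. It reads only the input, scratch and constant coordinates, and none of its sublayers writes to a coordinate that the same sublayer reads.

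**Lemma 3.4** (Reduction to modules). *Let $\sigma$ be admissible and let Assumption 3.1 hold. For a large constant $C$, put $R=C\Gamma^2$ and $\delta=\epsilon/(C\Gamma^6)$. Suppose that $r$, $r'$, $\partial_1\ell$ and multiplication have modules with error $\delta$ for arguments in $[-R,R]$. Then an $\epsilon$-step is implemented by $O(n)$ attention layers with $O(K)$ heads, together with $O(n)$ stages. Each stage runs, or reverses, at most $K$ parallel copies of one module, and only one copy in the case of $\partial_1\ell$. Besides the scratch of one stage, $O(nK^2)$ coordinates are used.*

### 3.1. Gradient Descent with Logarithmically Many Units

The main step is a module whose number of units is far smaller than the table that it evaluates.

**Lemma 3.5** (Table lookup by attention). *Let $F:[0,1]^2\to[-1,1]$ be $1$-Lipschitz, and let $1\le k\le p$ be integers. If $\sigma$ is saturating, then for every $N$ there is a module for $F$ on $[0,\frac12]^2$ with error $O(2^{-p})$. It has $O(k)$ layers, $O(2^{p/k})$ heads and hidden units per layer, and $O(p2^p)$ scratch coordinates. If $\sigma$ is only admissible, the layers and scratch are multiplied by $O(k^2(p+\log N))$.*

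One head can multiply a long vector by a scalar, so two heads can keep either half of a table. The difficulty is that tokens have no positions, so a token cannot attend to itself alone. We let it attend to all tokens with the same digits. These tokens carry positive multiples of the same vector, and a final threshold removes the unknown multiple.

**Theorem 1** (ICGD on $n$-layer networks). *Let $\sigma$ be saturating and let Assumption 3.1 hold. For every $N$, $\eta$, $\epsilon$ and integer $k\ge1$, some transformer implements an $\epsilon$-step with*

$$T=O(nk),\qquad M,\,D'=O(K\Lambda^{1/k}),\qquad D=O(nK^2+K\Lambda\log\Lambda).$$

*In particular, $k=\lceil\log_2\Lambda\rceil$ gives*

$$T=O(n\log\Lambda),\qquad M,\,D'=O(K),\qquad U=O(nK\log\Lambda).$$

*If $\sigma$ is only admissible, the same holds with $T$, $U$ and $D$ multiplied by $O(k^2\log(N\Lambda))$.*

**Trade-off between depth and heads** At the depth used by Wang et al., the theorem improves both of their other bounds. This needs no assumption on the conditioning of the network.

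**Corollary 3.6.** *In Theorem 1, let $\sigma$ be saturating and let all entries of all $\mathbf w\in\mathcal W$ be bounded by $B$. For every fixed $\gamma\in(0,1]$, an $\epsilon$-step is implemented with $T=O(n^2)$ and $M,D'=O(K^{1+\gamma}\epsilon^{-\gamma/n})$.*

Indeed, we may take $\rho=BK$, so that $\Lambda\le(CK)^{20n}/\epsilon$. Now choose $k=\lceil20n/\gamma\rceil$.

### 3.2. Gradient Descent with a Small Embedding Dimension

The embedding dimension of Wang et al. does not grow with $1/\epsilon$, whereas that of Theorem 1 does. Under the Barron assumption, this growth can be almost removed.

**Lemma 3.7** (Barron module). *Let $\sigma$ be admissible, $d\in\{1,2\}$ and $\gamma\in(0,\frac23]$. Let $F:\mathbb R^d\to\mathbb R$ satisfy $\|F\|_{\mathcal B}\le1$. For every integer $p\ge1$, there is a module for $F$ on $[0,\frac12]^d$ with error $O(2^{-p})$. It has $O(1)$ layers, no heads, hidden dimension $O((p^{3/2}2^p)^{2d/(d+2)})$, and $O(2^{\gamma p})$ scratch coordinates. For ReLU, $O(p)$ scratch coordinates suffice.*

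**Theorem 2** (ICGD with a small embedding). *Let $\sigma$ be admissible, let Assumptions 3.1 and 3.2 hold, and fix $\gamma\in(0,\frac23]$. For every $N$, $\eta$ and $\epsilon$, some transformer implements an $\epsilon$-step with*

$$T=O(n),\quad M=O(K),\quad D'=O(K\Lambda^{2/3}\log\Lambda+\Lambda\log^{3/2}\Lambda),\quad D=O(nK^2+K\Lambda^\gamma).$$

*For ReLU, one can take $D=O(nK^2+K\log\Lambda)$.*

## 4. Resources a Transformer Needs

### 4.1. Heads and Hidden Units

**Theorem 3** (Lower bound on units). *There are absolute constants $C,c>0$ with the following property. Let $n\ge4$, $K\ge C$ and $\epsilon\le(nK)^{-C}$. There are a non-expanding network of depth $n$ and width $K$ and a loss, satisfying Assumptions 3.1 and 3.2 with $B\le C$, such that every transformer implementing an $\epsilon$-step obeys the following bounds.*

*(a) For any function $\sigma$,*
$$KM_{\rm tot}+D'_{\rm tot}\ge c\,nK^2.$$

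*(b) For $\sigma=\mathrm{ReLU}$,*
$$U\ge c\,\frac{nK\log(1/\epsilon)}{\log 2T}.$$

*Both bounds hold for every $N$, $\eta$ and embedding dimension.*

*Remark 4.1.* Put $u=nK\log(1/\epsilon)$. After empty layers are deleted, $T\le U$. Theorems 1 and 3 therefore place the least number of units of a ReLU transformer for this problem between $\Omega(u/\log u)$ and $O(u)$. At the depth used in Theorem 1, the gap is $O(\log n+\log\log(1/\epsilon))$.

*Remark 4.2.* The proof of (a) treats attention coefficients as arbitrary numbers, so it also applies to softmax attention.

### 4.2. Embedding Dimension

Let $S=T(3MD^2+2DD')$, which bounds the number of parameters.

**Theorem 4** (Lower bound on parameters). *Let $\sigma=\mathrm{ReLU}$ and $\rho\ge1$. Fix $N$ and the network dimensions, and let $\mathcal W$ consist of all weights with operator norms at most $\rho$. Suppose that $A=\rho^{n-1}/\epsilon\ge C$. There are $r,\ell$ satisfying Assumption 3.1 with $B\le C$ for which every $\epsilon$-step needs*

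$$ST(T+\log A)\ge cA^2 .$$

*There are also $r,\ell$ satisfying both assumptions with $B\le C$ for which it needs $ST(T+\log A)\ge cA$. Here $C,c>0$ are absolute constants.*

*Remark 4.3.* Fix $n$, $K$ and $\rho$. If $T$, $M$ and $D'$ are polylogarithmic in $1/\epsilon$, the first bound forces $D=\tilde\Omega(1/\epsilon)$, matching Theorem 1. If $T$, $M$ and $D$ are polylogarithmic, the second forces $D'=\tilde\Omega(1/\epsilon)$, matching Theorem 2. Taking $\rho=2$ shows that some resource must grow exponentially with $n$ for expanding networks.

## 5. Conclusion

One in-context gradient step on a non-expanding deep network takes about $nK\log(1/\epsilon)$ heads and hidden units. For ReLU transformers, only a factor logarithmic in the depth remains between our upper and lower bounds. The constructions concern expressive power in exact arithmetic. Their weights grow with $1/\epsilon$ and, in Theorem 1, with $N$. We do not show that pre-training finds them.

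## A. In-context Learning of Neural Networks

### A.1. Gates and Erasure

After affine changes of its argument and scaling, we may assume that $\nu$ attains a positive maximum at $0$ and that $\nu(0)-\nu(1)=1$. Since tokens have a constant coordinate, a hidden unit or head with activation $\nu$ or $\varsigma$ costs $O(1)$ units with activation $\sigma$.

Being Lipschitz and nonconstant, $\nu$ has a nonzero derivative at some $t_*$. Hence

$$\mathrm{id}_\tau(t):=\frac{\nu(t_*+\tau t)-\nu(t_*)}{\tau\nu'(t_*)}\longrightarrow t\qquad(\tau\to0),\tag{2}$$

uniformly on bounded sets.

A *circuit* consists of gates, each applying an activation to an affine function of the inputs and earlier gates. Its output is another such affine function. MLP sublayers run a circuit level by level, with one scratch coordinate per gate. Affine functions of stored coordinates need no storage, because the reading matrices form them.

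A sublayer that writes only to coordinates it does not read is inverted exactly by negating its $\mathbf V_m$ or $\mathbf W_2$. So a computation in scratch becomes a module as follows: run it, copy its result using (2), and run the inverse sublayers in reverse order.

**Lemma A.1** (Emulating ReLU). *Let $\sigma$ be admissible and $\zeta\in(0,\frac12)$. On $[-1,1]$, the function $t_+$ is approximated within $\zeta$ by $\sigma$-circuits of each of the following sizes:*

*(a) $O(1)$ gates, if $\sigma$ is saturating;*

*(b) $O(\log(1/\zeta))$ gates;*

*(c) $2j$ levels of $O(\zeta^{-18/j})$ gates, for any integer $j\ge1$.*

*Proof.* (a) Let $G(t,f)=[\nu(t_*+f+\tau t)-\nu(t_*+f)]/(\tau\nu'(t_*))$. Then $|G(t,f)|\le C|t|$, with $C$ independent of $\tau$ and $f$. Choose $\tau$ so that $|G(t,0)-t|\le\zeta/2$ on $[-1,1]$. Then choose $\lambda$ so that $|G(t,\lambda)|\le\zeta/2$ there.

The circuit $G(t,\lambda\varsigma(\mu t))$ is within $\zeta$ of $t_+$ when $|t|\le\zeta/(C+1)$. On the rest of $[-1,1]$ it converges uniformly as $\mu\to\infty$, to $G(t,0)$ for positive $t$ and to $G(t,\lambda)$ for negative $t$. Take $\mu$ large.

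(b), (c) Let $g(t)=(4-|t-4|)_+$, which equals $t_+$ on $(-\infty,4]$. We claim that for $\theta\in(0,\frac12)$, some $H\in\Sigma(\nu)$ with $O(\theta^{-18})$ terms satisfies $\sup_{\mathbb R}|H-g|\le\theta$.

We use Calderón's reproducing formula. Write $\mathcal Ff(\omega)=\int f(t)e^{-i\omega t}dt$ and $f_a=a^{-1}f(\cdot/a)$. The continuous function $\mathcal F\nu$ is nonzero at some positive point. So there is a real Schwartz function $\psi$, with $\mathcal F\psi$ compactly supported away from $0$, such that $\int_0^\infty\mathcal F\nu(\pm a)\mathcal F\psi(\pm a)\,da/a=1$. For small $s>0$ put

$$g^s(t)=\int_s^{1/s}\!\!\int_{\mathbb R}\nu\Big(\frac{t-b}a\Big)(\psi_a*g)(b)\,\frac{db\,da}{a^2}.$$

Then $\mathcal Fg^s$ is $\mathcal Fg$ times a uniformly bounded multiplier that equals $1$ for $Cs\le|\omega|\le1/(Cs)$. Since $|\mathcal Fg(\omega)|=O((1+\omega^2)^{-1})$, we get $\sup|g-g^s|=O(s)$.

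The mixing measure in $(a,b)$ has total variation $O(1/s)$. Its part with $|b|>s^{-3}$ has total variation $O(s)$, because $\int|b||\psi_a*g|\,db=O(1+a)$. Discard that part. On the remaining rectangle, $\nu((t-b)/a)$ is $O(s^2)$ if $|t|\ge2s^{-3}$, and is $O(s^{-5})$-Lipschitz in $(a,b)$ otherwise. Rounding $(a,b)$ to a grid of mesh $s^7$ therefore costs $O(s)$ and leaves $O(s^{-18})$ terms. This proves the claim.

Now suppose $|u-t_+|\le e$. Put $a=1+(t-u)/e$ and $b=1-u/e$, so that $\max(a,b)=1+(t_+-u)/e\in[0,2]$. The number $v=H(b)+H(H(a)-H(b))$ is within $\theta$ of $\max(H(a),H(b))$, and hence within $2\theta$ of $\max(a,b)$. Thus $u+e(v-1)$ is within $2\theta e$ of $t_+$.

Starting from $u=0$ and $e=1$, $j$ rounds give error $(2\theta)^j$. Take $\theta=\frac14$ for (b) and $\theta=\frac12\zeta^{1/j}$ for (c). ∎

We will design computations with ReLU gates and then replace these gates. Suppose a computation has $L$ sublayers. Suppose also that, within distance $1$ of the states it reaches, each sublayer is $Y$-Lipschitz in the maximum norm and has ReLU inputs bounded by $Y\ge1$. By homogeneity, Lemma A.1 emulates each ReLU within $Y\zeta$. By induction over the sublayers, the final state moves by at most

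$$LY^L\zeta,\tag{3}$$

provided this is at most $1$.

### A.2. Backpropagation

*Proof of Lemma 3.4.* For token $i$, put

$$g_i^{(n)}=t_i\,\partial_1\ell(z_i^{(n)},y_i),\qquad\mathbf u_i^{(l)}=\mathbf W^{(l+1)\top}\mathbf g_i^{(l+1)},\qquad\mathbf g_i^{(l)}=r'(\mathbf z_i^{(l)})\odot\mathbf u_i^{(l)}.$$

The chain rule gives

$$\nabla_{\mathbf W^{(l)}}L_N=\frac1N\sum_{j=1}^{N+1}\mathbf g_j^{(l)}\mathbf a_j^{(l-1)\top}.\tag{4}$$

**Forward and backward passes.** Each vector above, and each $\mathbf z^{(l)}$, $\mathbf a^{(l)}$ and $r'(\mathbf z^{(l)})$, gets its own coordinates. Modules perform the coordinate-wise operations.

For a product $\mathbf W\mathbf a_i$, use for each column $c$ the attention coefficient $\mathrm{id}_\tau(\mathbf a_i[c])$, with column $c$ of $\mathbf W$ as the value. All tokens hold the same $\mathbf W$, so averaging over $j$ has no effect. This takes $O(K)$ heads, and the Euclidean error is at most $\delta$ for small $\tau$. Products with $\mathbf W^\top$ are handled in the same way.

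**The update.** For column $c$ of (4), use the coefficient $\mathrm{id}_\tau(\mathbf a_j^{(l-1)}[c])$ and the value $\frac{N+1}N\mathbf g_j^{(l)}$. One layer with $O(K)$ heads handles each $l$, with error at most $\delta$. These coefficients do not depend on $i$, so all tokens receive the same estimate $\hat{\mathbf G}$.

Next invert all sublayers of the two passes. None of them reads $\hat{\mathbf G}$, so they are erased exactly. Finally, one head with a constant nonzero coefficient adds $-\eta\hat{\mathbf G}$ to $\mathbf w$ and $-\hat{\mathbf G}$ to the coordinates holding $\hat{\mathbf G}$.

**Errors.** The exact values satisfy

$$\|\mathbf z^{(1)}\|\le\rho B\sqrt K,\qquad\|\mathbf z^{(l+1)}\|\le\kappa\|\mathbf z^{(l)}\|+\rho B\sqrt K,\qquad\|\mathbf g^{(l)}\|\le\kappa\|\mathbf g^{(l+1)}\|.$$

Thus $\mathbf z$, $\mathbf a$ and $\partial_1\ell(z^{(n)},y)$ are $O(\Gamma)$, while $\mathbf g$ and $\mathbf u$ are $O(\Gamma^2)$. All module inputs therefore lie in $[-R,R]$ as long as earlier errors are at most $1$.

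Let $\Delta$ denote Euclidean error. In the forward pass, $\Delta\mathbf z^{(1)}\le\delta$ and

$$\Delta\mathbf z^{(l+1)}\le\kappa\Delta\mathbf z^{(l)}+(1+\rho)\sqrt K\delta.$$

So $\mathbf z$, $\mathbf a$, $r'(\mathbf z)$ and $g^{(n)}$ have errors $O(\Gamma\delta)$. In the backward pass, $\Delta\mathbf u^{(l)}\le\rho\Delta\mathbf g^{(l+1)}+\delta$ and

$$\Delta\mathbf g^{(l)}\le\sup|r'|\,\Delta\mathbf u^{(l)}+O(\Gamma\delta)\,O(\Gamma^2)+\sqrt K\delta\le\kappa\Delta\mathbf g^{(l+1)}+O(\Gamma^3\delta).$$

So $\mathbf g$ and $\mathbf u$ have errors $O(\Gamma^4\delta)$. For large $C$, all these errors are at most $1$, which justifies the argument inductively. Each block of (4) has error $O(\Gamma^5\delta)$. The total is $O(\Gamma^6\delta)$, which is at most $\epsilon$ for large $C$. ∎

### A.3. Table Lookup

*Proof of Lemma 3.5.* We first allow ReLU gates in the MLP sublayers. Write $\mathrm{ramp}(s)=s_+-(s-1)_+$.

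**Step 1: digits.** Split $p=p_1+\dots+p_k$ with $1\le p_l\le\lceil p/k\rceil$. Put $b_l=2^{p_l}$ and $\xi=2^{-p}/20$. Given a coordinate $x_0\in[0,1)$, compute for $l=1,\dots,k$ and $1\le a<b_l$

$$s_{l,a}=\frac{b_lx_{l-1}-a}{\xi},\qquad\theta_{l,a}=\mathrm{ramp}(s_{l,a}),\qquad d_l=\sum_{a=1}^{b_l-1}\theta_{l,a},\qquad x_l=b_lx_{l-1}-d_l.$$

With $\theta_{l,0}=1$ and $\theta_{l,b_l}=0$, put $e_{l,a}=\theta_{l,a}-\theta_{l,a+1}$ for $0\le a<b_l$. Do this for both coordinates, numbering the digit positions $l=1,\dots,2k$. Let $\mathbf e=(e_{l,a})$, and compute the flag

$$\chi=\Big(1-\sum_{l,a}(2-|s_{l,a}|)_+\Big)_+\in[0,1].$$

This takes $O(k)$ levels of $O(2^{p/k})$ gates.

If $\chi>0$, then all $|s_{l,a}|>1$. In that case each $d_l$ is an integer and $e_{l,a}=1\{d_l=a\}$.

Call a point *safe* if both coordinates are at distance at least $2\xi$ from $2^{-p}\mathbb Z$. For a safe point, induction on $l$ shows that $b_lx_{l-1}\equiv b_1\cdots b_lx_0\pmod 1$, and that this number is at distance at least $2\xi$ from $\mathbb Z$. Hence $\chi=1$, and the $d_l$ are the true digits.

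**Step 2: the table as a matrix product.** Each digit string $\mathbf d$ names a grid point. Choose a code $\mathbf c(\mathbf d)\in\{0,1\}^{p+1}$ such that $-1+\sum_{j=0}^p2^{-j}c_j(\mathbf d)$ is within $2^{-p}$ of $F$ at that point. There are $0/1$ matrices $\mathbf A_l(a)$ with

$$\mathbf A_{2k}(d_{2k})\cdots\mathbf A_1(d_1)=\mathbf c(\mathbf d).$$

For $l\le k$, let $\mathbf A_l(a)$ take the tensor product with the $a$-th basis vector of $\mathbb R^{b_l}$. The first $k$ factors then produce the basis vector of $\mathbb R^{2^p}$ named by the first coordinate. A fixed matrix, absorbed into $\mathbf A_{k+1}(a)$, maps this vector to the list of the $2^p$ codes with that first coordinate. For $l>k$, the factor $\mathbf A_l(a)$ cuts the current list into $b_l$ equal parts and keeps part $a$. The intermediate dimensions sum to $O(p2^p)$.

**Step 3: evaluating the product.** For tokens $i,j$ and a large $\lambda$, put

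$$m_{ij}^{l,a}=2k-\langle\mathbf e_i,\mathbf e_j\rangle+1-e_{i,l,a},\qquad\phi(\chi,m)=\nu(\lambda m)-\nu(\lambda m+\chi).$$

Starting from $\mathbf v_i^0=\chi_i$, compute in fresh coordinates

$$\mathbf v_i^l=\frac1{N+1}\sum_{j=1}^{N+1}\sum_{a=0}^{b_l-1}\phi(\chi_i,m_{ij}^{l,a})\,\mathbf A_l(a)\mathbf v_j^{l-1},\qquad l=1,\dots,2k.\tag{5}$$

Both arguments of $\nu$ are bilinear in $(\mathbf h_i,\mathbf h_j)$. So (5) is one attention sublayer with $O(b_l)$ heads.

Since $\phi(0,m)=0$, a token with $\chi_i=0$ has $\mathbf v_i^l=0$ for all $l$. Only pairs with $\chi_i,\chi_j>0$ therefore contribute to (5). For such pairs, $m_{ij}^{l,a}$ is a nonnegative integer. It vanishes exactly when the two tokens have the same digits and $d_l=a$. Moreover,

$$\phi(\chi,0)\ge0,\qquad\phi(1,0)=1,\qquad|\phi(\chi,m)|=O(1/\lambda)\quad\text{for }m\ge1.$$

Drop the terms with $m_{ij}^{l,a}\ge1$ for the moment. By induction, a token with $\chi_i>0$ and digits $\mathbf d$ then has

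$$\mathbf v_i^l=\pi_i^l\,\mathbf A_l(d_l)\cdots\mathbf A_1(d_1),\qquad\pi_i^0=\chi_i,\qquad\pi_i^l=\frac{\phi(\chi_i,0)}{N+1}\sum_{j\sim i}\pi_j^{l-1}.$$

Here $j\sim i$ means that $\chi_j>0$ and token $j$ has the same digits. All the $\pi_j^l$ are nonnegative, and $i\sim i$. A safe token therefore has $\pi_i^{2k}\ge\pi_*:=(N+1)^{-2k}$.

Let $Z=(N+1)2^p$. Each round multiplies maximum norms by at most $Z^{O(1)}$, so the dropped terms change $\mathbf v_i^{2k}$ by at most $Z^{O(k)}/\lambda$. Some $\lambda=Z^{O(k)}$ makes this at most $\pi_*/3$. For a safe token, $\mathrm{ramp}(3\mathbf v_i^{2k}/\pi_*-1)$ then equals $\mathbf c(\mathbf d)$ exactly. Spreading these $p+1$ ramps over $k$ levels takes $O(2^{p/k})$ gates per level. We have now evaluated $F$ within $O(2^{-p})$ at every safe token, whatever the other tokens hold.

**Step 4: unsafe points.** Run five copies, adding $j2^{-p}/5$ to both coordinates in copy $j=0,\dots,4$. Modulo $2^{-p}$, the unsafe values form an open arc of length $2^{-p}/5$. Each coordinate thus spoils at most one copy. At least three of the five results are within $O(2^{-p})$ of the desired value, and so is their median. A fixed ReLU circuit computes the median.

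**Step 5: removing ReLU.** There are $O(k)$ sublayers, and all dimensions, weights and reached coordinates are bounded by $Z^{O(k)}$. Since $\nu$ is bounded and Lipschitz, (3) applies with $Y=Z^{O(k)}$. Hence some $\zeta=Z^{-O(k^2)}$ changes the result by at most $2^{-p}$.

For saturating $\sigma$, Lemma A.1(a) costs a constant factor. Otherwise use Lemma A.1(b), running each emulating circuit one gate per level. This multiplies the layers and scratch by $O(k^2\log Z)$. Finally, copy the result and erase the scratch as in Section A.1. ∎

*Proof of Theorem 1.* Let $f$ be one of the four functions of Lemma 3.4, with a dummy second variable if needed. For a large constant $C'$, the function

$$F(x)=f(4Rx-R\mathbf 1)/(C'R^2)\tag{6}$$

is $1$-Lipschitz and bounded by $1$ on $[0,1]^2$. Arguments in $[-R,R]^2$ correspond to $x\in[0,\frac12]^2$.

Since $R^2/\delta=O(\Lambda)$, Lemma 3.5 with $p=\log_2\Lambda+O(1)$ gives a module for $f$ with error $\delta$. Apply that lemma with $\min(k,p)$ in place of $k$, and substitute the modules into Lemma 3.4. Modules return their scratch to zero, so all stages can share it. ∎

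### A.4. Barron Functions

*Proof of Lemma 3.7.* List the vectors $2^{-j}\mathbf e_c$, for $1\le j\le p$ and standard basis vectors $\mathbf e_c$ of $\mathbb R^d$, as $v_1,\dots,v_{dp}$ in order of decreasing length. For $\beta\in\{0,1\}^{dp}$, put $x_j=\sum_{i\le j}\beta_iv_i$. We first approximate $F(x_{dp})$ by one level of gates in $\beta$.

Fix $q\le p$ and put $m=2^{dq}$. Telescoping gives

$$F(x_{dp})=F(x_{dq})+\sum_{j>dq}\beta_j\int\hat F(\omega)(e^{i\omega\cdot v_j}-1)e^{i\omega\cdot x_{j-1}}d\omega.\tag{7}$$

The first term depends on $dq$ bits. It is computed within $O(m/\lambda)$ by $m$ gates $\nu(\lambda\,\mathrm{Ham})/\nu(0)$, one for each pattern of these bits. Here $\mathrm{Ham}$ is the Hamming distance to the pattern, which is affine in $\beta$.

For the second term, note that

$$\sum_{j>dq}\int|\hat F(\omega)|\,|e^{i\omega\cdot v_j}-1|\,d\omega=O(2^{-q}).$$

Fix $a>0$ with $\mathcal F\nu(a)\ne0$, and put $\theta=a^{-1}\sum_{i<j}\beta_i(\omega\cdot v_i\bmod2\pi)$. This is linear in $\beta$ and lies in $[0,Cp]$. As in Siegel & Xu (2020),

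$$e^{i\omega\cdot x_{j-1}}=e^{ia\theta}=\frac1{\mathcal F\nu(a)}\int\nu(\theta+s)e^{-ias}ds.$$

The integrand is bounded by $h(s)=C(1+(|s|-Cp)_+)^{-p_0}$, and $\int h=O(p)$. Truncating to $|s|\le2^{O(p)}$ costs $O(2^{-p})$.

Sample $(j,\omega,s)$ from the truncated range with density proportional to $|\hat F(\omega)||e^{i\omega\cdot v_j}-1|h(s)$, and take real parts. The truncated second term becomes $\mathbb E[c\,\beta_j\nu(\theta+s)]$, where $c$ does not depend on $\beta$ and $|c|\le O(p2^{-q})/h(s)$. Each sample is thus $O(p2^{-q})$ for every $\beta$. By Hoeffding's inequality and a union bound over the $2^{dp}$ strings, some $m$ samples give uniform error

$$O\big(p2^{-q}\sqrt{p/m}\big)=O(p^{3/2}m^{-1/2-1/d}).$$

Replace each $\beta_j\nu(\theta+s)$ by the single gate $\nu(\theta+s+\lambda(1-\beta_j))$. Some $\lambda=2^{O(p)}$ makes all errors due to $\lambda$ at most $2^{-p}$.

Take the least $q\le p$ with $p^{3/2}m^{-1/2-1/d}\le2^{-p}$. If there is none, take $q=p$, so that the sum in (7) is empty. In both cases $m=O((p^{3/2}2^p)^{2d/(d+2)})$. We obtain a level of $O(m)$ gates with weights $2^{O(p)}$, and it stores only their weighted sum.

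To obtain $\beta$, use Step 1 of Section A.3 without the flag, with $k=\min(p,\lceil2/\gamma\rceil)$. The bits are linear in $\mathbf e$. Use Step 4 for unsafe points, noting that $F$ is $1$-Lipschitz. This computation has $O(1)$ sublayers and $O(2^{\gamma p/2})$ ReLU gates.

By (3), an emulation accuracy $\zeta=2^{-O(p)}$ suffices. Lemma A.1(c), with a large constant $j$, uses $O(2^{\gamma p/2})$ gates for each ReLU. This gives the stated sizes. If $\sigma$ is ReLU, no emulation is needed. Step 1 then stores only the $dp$ bits, since the digits are linear in them. ∎

*Proof of Theorem 2.* For $r$ and $r'$ with $d=1$, and for $\partial_1\ell$ with $d=2$, the rescaled function (6) has Barron norm at most $1$. For multiplication, use $uv=(\frac{u+v}2)^2-(\frac{u-v}2)^2$. After rescaling, each square agrees on $[0,1]$ with a fixed smooth compactly supported function of one variable.

Apply Lemma 3.7 with $p=\log_2\Lambda+O(1)$, and then Lemma 3.4. Only $\partial_1\ell$ needs $d=2$, and its stages run a single copy. ∎

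## B. Lower Bounds

We use two classical facts.

- **Sign patterns** (Warren, 1968; Goldberg & Jerrum, 1995). If $L\ge v$, then $L$ real polynomials of degree at most $\Delta\ge1$ in $v$ variables take at most $(8e\Delta L/v)^v$ sign vectors in $\{-,0,+\}^L$.
- **Components** (Milnor, 1964). A subset of $\mathbb R^v$ defined by polynomial equations of degree at most $\Delta$ has at most $\Delta(2\Delta-1)^{v-1}$ connected components.

All prompts below have $N$ identical examples. There are then only two distinct tokens at every layer. So each head produces at most four attention coefficients, and each hidden unit produces at most two values.

### B.1. Rank-one Matrices Avoid Subspaces

**Lemma B.1.** *Let $\alpha_1,\dots,\alpha_J$ be uniform on the unit sphere of $\mathbb R^q$, and let $\beta_1,\dots,\beta_J$ be standard Gaussian in $\mathbb R^q$, all independent. Put $P=Jq^2$ and $X=(\beta_j\alpha_j^\top)_{j\le J}\in\mathbb R^P$. For every subspace $E$ and every $\tau>0$,*

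$$\Pr[\mathrm{dist}(X,E)\le\tau]\le\sqrt e\,\tau^{(P-\dim E)/q}.$$

*Proof.* Let $\Pi^\perp$ be the projector onto $E^\perp$, and put $G=I+\tau^{-2}\Pi^\perp$. For fixed $\alpha$, the map $\iota:\beta\mapsto X$ is a linear isometry. Therefore

$$\mathbb E_\beta\exp\big(-\mathrm{dist}(X,E)^2/2\tau^2\big)=\det(\iota^\top G\iota)^{-1/2}.$$

Split $\mathbb R^P$ into its $Jq$ matrix rows, indexed by $(j,i)$ in a fixed order. Let $S_{ji}$ be the successive $q\times q$ Schur complements of $G$, so that $\det G=\prod_{j,i}\det S_{ji}$. In the inner product given by $G$, the number $a^\top S_{ji}a$ is the squared distance from $a$, placed in row $(j,i)$, to the space of vectors supported on earlier rows.

Column $(j,i)$ of $\iota$ is $\alpha_j$ placed in row $(j,i)$, and earlier columns are supported on earlier rows. Gram–Schmidt thus gives

$$\det(\iota^\top G\iota)\ge\prod_{j,i}\alpha_j^\top S_{ji}\alpha_j.$$

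For positive definite $S$, evaluating $\int e^{-x^\top Sx}dx$ in polar coordinates shows that $\mathbb E(\alpha_j^\top S\alpha_j)^{-q/2}=(\det S)^{-1/2}$. Use independence over $j$ and Hölder's inequality over the $q$ values of $i$. This yields

$$\mathbb E\det(\iota^\top G\iota)^{-1/2}\le\prod_{j,i}(\det S_{ji})^{-1/(2q)}=(1+\tau^{-2})^{-(P-\dim E)/(2q)}.$$

Markov's inequality finishes the proof. ∎

### B.2. Heads and Hidden Units

*Proof of Theorem 3.* **The network.** Fix smooth compactly supported functions $r_0$ and $\varphi$ such that $|r_0'|\le1$ everywhere, and $r_0(t)=t$ and $\varphi(t)=1$ on $[-2,2]$. With $\mu=\lfloor\epsilon^{-1/2}\rfloor$, put

$$r(t)=r_0(t)+2\epsilon\varphi(t)(1-\cos2\pi\mu t),\qquad\ell(t,y)=\tfrac12\varphi(t)\varphi(y)(t-y)^2.$$

Both assumptions hold with $B=O(1+\epsilon\mu^2)=O(1)$. Let $K_0=\dots=K_{n-1}=K$, and let $\mathcal W$ consist of all weights with operator norms at most $1+1/n$. Since $\sup|r'|\le1+O(\sqrt\epsilon)$, the network is non-expanding. Note that $r(0)=0$ and $r(1)=r'(0)=r'(1)=1$.

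Take $\mathbf x_i=\mathbf e_1$ and $y_i=0$ in every token. Put $q=K-1$, $J=\lfloor(n-1)/3\rfloor\ge n/6$ and $P=Jq^2$. For $\alpha_j,\beta_j\in\mathbf e_1^\perp\cong\mathbb R^q$ of squared norm at most $1/n$, set

$$\mathbf W^{(3j-2)}=(\mathbf e_1+\alpha_j)\mathbf e_1^\top,\qquad\mathbf W^{(3j)}=\mathbf e_1(\mathbf e_1+\beta_j)^\top\qquad(1\le j\le J).$$

Let $\mathbf W^{(n)}=\mathbf e_1^\top$, and let all other matrices be $\mathbf e_1\mathbf e_1^\top$. These weights lie in $\mathcal W$.

The forward pass gives $\mathbf a^{(3j-2)}=\mathbf e_1+r(\alpha_j)$, while all other hidden activations equal $\mathbf e_1$. The backward pass gives $\mathbf g^{(3j-1)}=\mathbf e_1+\beta_j$, while all other hidden $\mathbf g^{(l)}$ equal $\mathbf e_1$. Hence

$$\nabla_{\mathbf W^{(3j-1)}}L_N=(\mathbf e_1+\beta_j)(\mathbf e_1+r(\alpha_j))^\top.\tag{8}$$

**The form of the output.** Collect the attention coefficients in $s\in\mathbb R^{4M_{\rm tot}}$. Collect $1$, $\alpha$, $\beta$ and all values of hidden units in a vector $\mathbf u$ of length $1+2Jq+2D'_{\rm tot}$. Induction over the sublayers shows that every token coordinate is linear in $\mathbf u$. Its coefficients are fixed polynomials in $s$ of degree at most $\min(T,M_{\rm tot})$.

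**Part (a).** Suppose that $KM_{\rm tot}+D'_{\rm tot}<cnK^2$. For small $c$ and large $K$, we then have

$$\dim\mathbf u\le P/2,\qquad v:=4M_{\rm tot}+1\le Jq/4.$$

Take the lower right $q\times q$ blocks of the transformer's estimates of (8). Together they have the form $\mathbf C(s)\mathbf u$ for a polynomial matrix $\mathbf C(s)$ with $P$ rows. They lie in its column space $E(s)$, which has dimension at most $P/2$.

Draw $nK\alpha_j$ and $nK\beta_j$ as in Lemma B.1, and let $X$ be the corresponding point. With probability at least $\frac12$, we have $\|X\|^2\le2Jq\le nK$. On this event $\sum_j\|\beta_j\|^2\le1/(nK)$, so the weights lie in $\mathcal W$. Also $|r(t)-t|\le4\epsilon$ on $[-2,2]$, so replacing $r(\alpha_j)$ by $\alpha_j$ changes the blocks by at most $4\epsilon$ in total. Consequently, on this event, some $s$ satisfies

$$\mathrm{dist}(X,E(s))\le\tau/2,\qquad\tau:=10\epsilon(nK)^2.\tag{9}$$

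We now cover the family $E(s)$. For $\lambda>0$, let

$$\Pi(s,\lambda)=\mathbf C\mathbf C^\top(\mathbf C\mathbf C^\top+\lambda I)^{-1}.$$

This matrix tends to the projector onto $E(s)$ as $\lambda\to0$. For each $s$, choose $\lambda$ so that the two differ by at most $\tau/(6nK)$ in operator norm.

The entries of $\Pi(s,\lambda)$ lie in $[-1,1]$. They are rational functions of $v$ variables, with positive denominator and degree at most $P(2M_{\rm tot}+1)$. Compare every entry with every point of a grid of mesh $\tau/(6nKP)$. By the sign pattern bound, there are at most $((nK)^{C_1}/\tau)^v$ outcomes, where $C_1$ is absolute. Two values of $s$ with the same outcome have projectors within $\tau/(2nK)$ of each other.

Keep one subspace for each outcome. By (9) and $\|X\|\le nK$, the point $X$ is within $\tau$ of one of these fixed subspaces with probability at least $\frac12$. Lemma B.1 gives

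$$\frac12\le\Big(\frac{(nK)^{C_1}}\tau\Big)^{Jq/4}\sqrt e\,\tau^{Jq/2}=\sqrt e\,\big((nK)^{C_1}\tau\big)^{Jq/4}.$$

This is false when $\epsilon\le(nK)^{-C}$ and $C$ is large.

**Part (b).** Set $\beta=0$, and let $\alpha$ range over the cube $[0,1/(nK)]^{Jq}$. By the first rows of (8), the transformer outputs for each coordinate $\alpha_i$ a number $\hat r_i(\alpha)$ within $\epsilon$ of $r(\alpha_i)$. Let $\Omega$ be the set of points of the cube with $\hat r_i(\alpha)\ge\alpha_i+2\epsilon$ for all $i$.

The set $\Omega$ contains every point of the cube with all $\mu\alpha_i\in\mathbb Z+\frac12$. It contains no point with some $\mu\alpha_i\in\mathbb Z$. So it has at least

$$\lfloor\mu/(nK)\rfloor^{Jq}\ge\epsilon^{-Jq/4}$$

connected components.

Now treat $\alpha$ and the at most $4U$ ReLU values as variables. By the form of the output, every token coordinate has degree at most $T+1$ in them. Every ReLU input therefore has degree at most $2T+2$. A relation $z=f_+$ holds exactly when $z=a^2$, $z-f=b^2$ and $ab=0$ for some real $a,b$. Each of the $3Jq$ inequalities defining $\Omega$ becomes an equation with one more squared variable.

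Thus $\Omega$ is the projection of an algebraic set defined by equations of degree at most $2T+2$ in at most $12U+4Jq$ variables. Projection does not increase the number of components. Milnor's bound gives

$$(12U+4Jq)\log(4T+4)\ge\tfrac14Jq\log(1/\epsilon).$$

Part (a) implies $U\ge cnK$, so $Jq=O(U)$. The claim follows. ∎

### B.3. Parameters

*Proof of Theorem 4.* Take $r=r_0$ from Section B.2, and let all examples be $(\mathbf e_1,y)$. Let $\mathbf W^{(1)}=t\rho^{1-n}\mathbf e_1\mathbf e_1^\top$ with $t\in[0,1]$. Let every later matrix have $\rho$ in position $(1,1)$ and zeros elsewhere. The prediction is $t$, and the derivative of $L_N$ with respect to $\mathbf W^{(1)}_{11}$ is $\rho^{n-1}\partial_1\ell(t,y)$.

Fix a smooth $\psi$ supported in $(-\frac12,\frac12)^2$ with $\partial_1\psi(0,0)=1$. For an integer $j$ and signs $s\in\{\pm1\}^{j\times j}$, put

$$\ell_s(t,y)=\frac2{Aj}\sum_{a,b=1}^js_{ab}\,\psi(jt-a,jy-b).$$

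At $(t,y)=(a/j,b/j)$, the derivative above equals $2\epsilon s_{ab}$. So an $\epsilon$-step for $\ell_s$ reveals $s$ through the signs of one coordinate of $\mathbf w-\mathbf w^+$ on $m=j^2$ fixed prompts.

The function $\partial_1\ell_s$ is $O(j/A)$-Lipschitz. Its Barron norm is at most

$$\frac{2j}A\int(1+|\omega|)\,|\widehat{\partial_1\psi}(\omega)|\,\Big|\sum_{a,b}s_{ab}e^{-i\omega\cdot(a,b)}\Big|\,d\omega=O(j^2/A).$$

Here we used that $\widehat{\partial_1\psi}$ decays rapidly, and that the periodic factor has root mean square $j$ on each period cell. Take $j=\lfloor A\rfloor$ for the first claim and $j=\lfloor\sqrt A\rfloor$ for the second.

Fix $(T,M,D,D')$, padding smaller layers with zeros, and regard the $S$ parameters as variables. We may assume $S\ge1$, since the identity map does not implement the step. Suppose the signs of all earlier ReLU inputs are fixed on the $m$ prompts. The next sublayer then has at most $2Sm$ ReLU inputs. They are polynomials of degree $2^{O(T)}$, because a sublayer raises the degree from $\Delta$ to at most $3\Delta+3$.

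Apply the sign pattern bound to the $2T$ sublayers and then to the output. The architecture produces at most $\exp(O(ST(T+\log m)))$ sign vectors.

At most $(m+1)^4$ architectures satisfy $ST(T+\log m)<cm$. For small $c$ and large $m$, they produce fewer than $2^m$ sign vectors together. Some $\ell_s$ is therefore handled by none of them. Since $m\asymp A^2$ in the first case and $m\asymp A$ in the second, both claims follow. ∎
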